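# Metric $k$-Median Below Factor Two in Random-Order Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braverman, Lang, Levin and Rudoy showed that on adversarially ordered streams, no sublinear-space algorithm whose centers are stored points approximates metric $k$-median within a factor below 2. We show that this barrier falls when a stream of known length $n$ arrives in uniformly random order.

For fixed $\epsilon$, one pass and $(k\log n)^{O(k)}$ space give a $(1.547+\epsilon)$-approximation with $k$ centers, and a $(3/2+\epsilon)$-approximation when $k\le4$. For every fixed $k\ge2$, any fixed ratio below $3/2$ requires $\Omega(n)$ bits, even with a constant number of passes. When only flagged stream points may be centers, we determine the threshold for every fixed $k$: it is $1+2(1-1/k)^k$. Finally, using an LP rounding theorem from a recent preprint, we obtain a $1.904$-approximation in $\mathrm{poly}(k,\log n)$ space when every point may be a center. Our algorithms use exhaustive search and do not run in polynomial time.

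*Keywords:* Streaming algorithms, $k$-median, random order, candidate sets

## 1. Introduction

Given a stream $D$ of $n$ points from a metric space, the $k$-median problem asks for $k$ of them, forming a set $C$, that minimize
$$\sum_{x\in D}\min_{c\in C}d(x,c).$$
A general metric has no coordinates from which to build centers. An algorithm can only measure distances between the points it holds, and it must choose its centers among them.

Two lines of work solve this problem in small space. The first keeps a weighted summary and loses a constant factor [1, 2, 3]. The second keeps a coreset, which evaluates any proposed solution within a factor $1+\epsilon$ [4, 5]. A coreset does not supply the best centers, however. Braverman, Lang, Levin and Rudoy [1] isolated this difficulty by defining a *candidate set*, a small set of stored points that contains a good solution. They built candidate sets with ratio $2+\epsilon$ and proved that 2 is optimal in sublinear space.

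Their lower bound presents the best center before any of the points that make it good. It is therefore natural to ask whether the factor 2 is the price of small space or only of a hostile order. Random order is known to reduce the space needed for a constant approximation [6]. We know of no earlier one-pass, sublinear-space algorithm that uses it to reach a ratio below 2 for general $k$ in general metrics.

Better ratios are known when the whole input is available. Cohen-Addad, Gupta, Kumar, Lee and Li [7] obtained $1+2/e+\epsilon$ in time $f(k,\epsilon)n^{O(1)}$. Anand and Lee [8] improved this to about $1.546$ when every point may be a center, and a recent preprint [9] reaches $1+2/e+\epsilon$ in polynomial time. Random order has also been exploited in submodular maximization [10, 11], where the objective is available from the start. In our setting the objective is defined by the same stream that carries the centers.

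## 2. Our Contribution

We study the *unrestricted* problem, in which every stream point may be a center, and the *restricted* problem, in which only points flagged as eligible may be. Theorems 12, 13 and 14 give the following bounds, up to a fixed additive $\epsilon$, for one pass in random order.

| Problem | Space | Ratio achieved | Linear space needed below (fixed $k$) |
|---|---|---|---|
| Unrestricted, $2\le k\le4$ | $(\log n)^{O(1)}$ | $3/2$ | $3/2$ |
| Unrestricted, $k\ge5$ | $(k\log n)^{O(k)}$ | $1.547$ | $3/2$ |
| Unrestricted, $k\ge2$ | $(k\log n)^{O_\epsilon(1)}$ | $\frac{3(e+2)}{2(e+1)}<1.904$ | $3/2$ |
| Restricted, $k\ge2$ | $(k\log n)^{O(k)}$ | $1+2(1-1/k)^k$ | $1+2(1-1/k)^k$ |

The lower bounds also hold for any constant number of passes. Only the third row relies on [9]. We do not determine the unrestricted threshold for $k\ge5$.

The algorithm has three layers. The first (Section 3.2) learns the objective from a short prefix and stores the few points that the prefix fails to represent. The second (Section 3.3) uses windows of the stream to answer optimization queries, and then stores every later point that beats one of the answers. Each optimal center is thus either stored or dominated on every query. The third (Section 3.4) turns this alternative into a clustering.

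The main difficulty is that the stored optimal centers arrive after all queries have been asked. Substitutes for the other centers must therefore be found without knowing which points they will have to serve. Lemma 10 resolves this by giving each point one price that is valid whichever kind of center turns out to serve it.

Several tools are borrowed. Guessing leaders and radii comes from [7]. Opening leaders independently, and the constant that results, come from [8]; we give a short proof of the version we need. The filtering step is a form of sample-and-prune [12]. The queries are generated by online gradient descent [13] with approximate projections, as in [14].

## 3. Candidate Sets in Random-Order Streams

### *3.1. Definitions and Notation*

The multiset $D$ is fixed in advance, $n=|D|$ is known, and the order is uniformly random. Space counts stored points and numbers, and an algorithm that exceeds its space bound is deemed to fail. We assume that $\epsilon$ is smaller than a suitable absolute constant. Constants in $O(\cdot)$ are absolute unless indicated.

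**Definition 1** (Cost Function)**.** *For a set $A$ with weights $w_j\ge0$, let $\nu(A,C)=\sum_{j\in A}w_j\,d(j,C)$. Stream points have weight one. We write* OPT *for the minimum of $\nu(D,C)$ over sets $C$ of at most $k$ eligible points of $D$.*

We reduce the problem to one in which the points to be served, called *clients*, are known in advance.

**Definition 2** (Selector)**.** *A $\beta$-selector is given a weighted client set $W$ of total weight at most $2n$ and a length $\Delta>0$. It reads a random-order stream of known length at most $n$ and stores a set $T\supseteq W$. A* comparator *is a set $O$ of at most $k$ eligible points of that stream, each within $\Delta$ of $W$. For every fixed comparator, with probability $1-O(\epsilon)$, the set $T$ must contain an eligible set $S$ with $|S|\le|O|$ and*
$$\nu(W,S)\le(\beta+O(\epsilon))\,\nu(W,O)+O(\Delta).$$
*In the unrestricted problem the points of $W$ are also eligible.*

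We use three known results.

**Lemma 3.**

*(a) (Coresets [4], [5, Theorem 4.2].) Given any substream $P$ of $D$, one can maintain in space $\mathrm{poly}(k\log n/\epsilon)$ a weighted subset $W\subseteq P$ of total weight at most $2|P|$. With probability $1-n^{-2}$, it satisfies $\nu(W,S)\in(1\pm\epsilon)\nu(P,S)$ for all $S\subseteq D$ with $1\le|S|\le k$.*

*(b) (Doubling algorithm [15].) In $O(k)$ space one can maintain $N\subseteq P$ with $|N|\le k$ and a number $r$ such that every point of $P$ is within $r$ of $N$. Moreover, $r$ is at most 8 times the optimal $k$-center radius of $P$.*

*(c) (Bernstein's inequality, which holds without replacement by [16].) Let $f:D\to[0,b]$, and let $P$ be a uniform $m$-subset of $D$. With probability $1-2e^{-t}$,*
$$\Big|\frac nm\sum_Pf-\sum_Df\Big|\le\epsilon\sum_Df+\frac{3btn}{\epsilon m}.$$

The weight bound in (a) follows by applying the coreset guarantee to one additional, very remote center.

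### *3.2. Client Manager*

A prefix cannot represent small clusters or remote points, although these may dominate the cost. Algorithm 1 separates them from the rest at a random distance. Its parameters are
$$M=\lceil600e^{1/\epsilon}k^2\epsilon^{-3}\ln n\rceil,\qquad m_1=\Big\lfloor\frac{\epsilon n}{(k+1)M}\Big\rfloor,\qquad m_2=\Big\lfloor\frac{\epsilon n}k\Big\rfloor.$$
If $m_1=0$, we store the entire stream.

**Algorithm 1** Clustering with a selector.

1. Run the doubling algorithm on the first $m_1$ points $P_1$, obtaining $N$ and $r$.
2. From then on, store every $x$ with $d(x,N)>r$. For each $y\in N$, also store the first eligible point that arrives within $r$ of $y$. If $r=0$, skip Steps 3–5.
3. Draw $\lceil\log_2(1/\epsilon)\rceil$ independent uniform offsets $\xi\in[0,1)$. The *scales* are the numbers $\tau=re^{(i+\xi)/\epsilon}$ for integers $0\le i\le1+\ln n$. Let $D_\tau=\{x\in D:d(x,N)\le\tau\}$.
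4. Let $P_2$ be the next $m_2$ points. For each scale, let $W_\tau$ be a coreset of $P_2\cap D_\tau$ with its weights multiplied by $n/m_2$.
5. On the rest of the stream, run a selector for each scale, with clients $W_\tau$ and $\Delta=2\tau$.
6. Output the at most $k$ eligible stored points that are best for a coreset of the whole stream.

Fix an optimal solution $O$. Let $o(x)$ be the center serving $x$, let $c_x=d(x,O)$, and let $\lambda=\mathrm{OPT}/M$. Call $x$ *inner* if $c_x\le\lambda$. Call it *typical* if it is inner and its cluster has at least $M$ inner points. At most $(k+1)M$ points are not typical. A typical point $y$ has at least $M$ points within distance $2\lambda$. Hence, if $y\in N$ is typical and $\tau\ge2\lambda$, every set $S$ satisfies
$$d(y,S)\le2\lambda+\nu(D_\tau,S)/M.\tag{1}$$

**Lemma 4.** *With probability $1-O(\epsilon)$, the following hold.*

*(i) $P_1\cup P_2$ avoids $O$, every point of $P_1$ is typical, and $r\le16\lambda$.*

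*(ii) At most $(k+2)(n/m_1)\ln n$ points are farther than $r$ from $N$.*

*(iii) For each scale $\tau\in[16\lambda,16\lambda e^{1/\epsilon})$, the set $W_\tau$ is nonempty, and every $S\subseteq D$ with $1\le|S|\le k$ satisfies*
$$|\nu(W_\tau,S)-\nu(D_\tau,S)|\le4\epsilon\,\nu(D_\tau,S)+2\epsilon\,\mathrm{OPT}.$$

*Proof.* The first two claims of (i) are union bounds. When they hold, $P_1$ has $k$-center radius at most $2\lambda$, so $r\le16\lambda$.

For (ii), there are at most $n^{k+1}$ possible sets $\{x:d(x,N)>r\}$. The block $P_1$ misses any one that exceeds the stated size with probability at most $n^{-(k+2)}$.

For (iii), with probability $1-O(\epsilon)$ the block $P_2$ contains an inner point of every cluster that has $M$ of them. This gives nonemptiness. Now consider all pairs $(D_\tau,S)$ that can arise from a set $N$ of typical points and a number $\tau$ in the stated range. There are at most $n^{2k+1}$ of them. By (1), each $x\in D_\tau$ has
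$$d(x,S)\le b:=\big(18e^{1/\epsilon}\mathrm{OPT}+\nu(D_\tau,S)\big)/M.$$
The block $P_2$ is a uniform $m_2$-subset of $D$. Apply Lemma 3(c) with $t=(2k+3)\ln n$, using $n/m_2\le2k/\epsilon$. With probability $1-O(1/n)$, the sampling error of every pair is at most $2\epsilon\nu(D_\tau,S)+\epsilon\,\mathrm{OPT}$. Adding the coreset error proves (iii). □

**Theorem 5.** *Given a $\beta$-selector with $1\le\beta\le3$, Algorithm 1 is a $(\beta+O(\epsilon))$-approximation with probability $1-O(\epsilon)$. It runs $O(\log n\log(1/\epsilon))$ selectors, each with $\mathrm{poly}(k\log n/\epsilon)$ clients, and uses $2^{O(1/\epsilon)}(k\log n)^{O(1)}$ further space.*

*Proof.* Assume the conclusions of Lemma 4. The space bound follows from (ii). Step 6 loses a factor $1+O(\epsilon)$, so it suffices to exhibit a good solution among the stored points.

Every point of $O$ is within $2r$ of an eligible point stored in Step 2. This settles the case $r\le\epsilon\,\mathrm{OPT}/n$. Otherwise $1\le16\lambda/r\le n$. Each offset then yields exactly one scale in $[16\lambda,16\lambda e^{1/\epsilon})$, and that scale has density $\epsilon/\tau$.

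Call $x$ *separated* if exactly one of $x$ and $o(x)$ lies in $D_\tau$, and let $n_\tau$ count the separated points. A point $x$ is separated only when $\tau$ lies between $d(x,N)$ and $d(o(x),N)$, an interval of length at most $c_x$. Therefore $\mathbb E[\tau n_\tau]\le\epsilon\,\mathrm{OPT}$. With probability $1-\epsilon$, some offset gives $\tau n_\tau\le2\epsilon\,\mathrm{OPT}$. Fix the first such scale, and note that $\tau\le\epsilon\,\mathrm{OPT}$.

Let $O_\tau=O\cap D_\tau$. This set contains $o(y)$ for every $y\in N$, so every point of $D_\tau$ is within $2\tau$ of it. Thus
$$\nu(D_\tau,O_\tau)\le\nu(D_\tau,O)+2\tau n_\tau.$$
Centers of $O_\tau$ farther than $2\tau$ from $W_\tau$ serve no client of $W_\tau$. Dropping them leaves a comparator that is fixed before Step 5. By Lemma 4(iii), with probability $1-O(\epsilon)$ the selector stores a set $S$ with $|S|\le|O_\tau|$ and
$$\nu(D_\tau,S)\le\beta\,\nu(D_\tau,O)+O(\epsilon)\mathrm{OPT}\le4\,\mathrm{OPT}.$$
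By (1), every point of $N$ is within $6\lambda$ of $S$. Hence every point of $D_\tau$ is within $2\tau$ of $S$.

The centers in $O\setminus O_\tau$ are stored in Step 2. Under $S\cup(O\setminus O_\tau)$, a point $x\notin D_\tau$ pays at most $c_x$, plus $2\tau$ if it is separated. The total cost is at most $(\beta+O(\epsilon))\mathrm{OPT}$. □

### *3.3. Window Manager*

It remains to build selectors. A *query* is a score function from stream points to $\mathbb R\cup\{-\infty\}$. Suppose that a selector asks at most $Q$ queries in $R$ rounds, where the queries of each round depend only on earlier answers.

Let $n'$ be the length of its stream. If $n'<2kR/\epsilon$, it stores everything. Otherwise it reads $R$ consecutive windows of $\lfloor\epsilon n'/(kR)\rfloor$ points. Each query of round $t$ is answered by a highest-scoring point of window $t$, and this answer is stored. After the last window, the selector stores every point that strictly beats the answer to some query.

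**Lemma 6.** *Fix a comparator $O$. With probability $1-2\epsilon$, this procedure stores $O(QkR\epsilon^{-1}\log(Q/\epsilon))$ points, and every $o\in O$ is either stored or scores no higher than the answer on every query.*

*Proof.* The windows avoid $O$ with probability at least $1-\epsilon$, which gives the second claim.

For the first, fix a query. Consider the $\lceil(2kR/\epsilon)\ln(Q/\epsilon)\rceil$ highest-scoring points that have not arrived when it is asked. Its window is a uniform sample of the remaining points, so it misses all of them with probability at most $\epsilon/Q$. If the window contains one of them, only the others can beat the answer. Take a union bound over the queries. □

The next procedure decides which queries to ask. It works with a set of *actions* $s$, each represented by a vector $\phi(s)$ in the unit ball of a Hilbert space. For a finitely supported distribution $\pi$ on actions, write $\mu(\pi)=\mathbb E_\pi\phi(s)$. A *test* is an arbitrary map $\psi$ from such distributions to the unit ball. An oracle returns an action for each direction $u$.

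**Algorithm 2** Query generation. The step size is $\sigma=\eta/3$, where $\eta\in(0,1]$.

1. Let $\pi$ be the point mass on the oracle's answer for $u=0$.
2. For $t=1,\dots,\lceil12/\eta^2\rceil$:
   - (a) Record $\pi_t=\pi$ and set $z=\mu(\pi_t)+\sigma\psi(\pi_t)$.
   - (b) Query $u=z-\mu(\pi)$, receiving $s$.
   - (c) If $\langle u,\phi(s)-\mu(\pi)\rangle>\sigma^2$, scale $\pi$ by $1-\sigma^2/4$, add mass $\sigma^2/4$ at $s$, and return to (b).

**Lemma 7.** *Algorithm 2 makes $O(\eta^{-4})$ queries. Suppose that a vector $\phi^*$ in the unit ball satisfies $\langle u,\phi^*\rangle\le\langle u,\phi(s)\rangle$ for every query $u$ and its answer $s$. Then some recorded distribution satisfies*
$$\langle\psi(\pi_t),\phi^*-\mu(\pi_t)\rangle\le\eta.$$

*Proof.* At the start of an iteration, $\|z-\mu(\pi)\|^2\le\sigma^2$. Each update lowers this quantity by at least $2(\sigma^2/4)\sigma^2-4(\sigma^2/4)^2=\sigma^4/4$. This bounds the number of queries.

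Write $\mu_t$ for $\mu(\pi_t)$ and $\mu_{t+1}$ for the mean at the end of iteration $t$. The stopping rule gives $\langle z-\mu_{t+1},\phi^*-\mu_{t+1}\rangle\le\sigma^2$. Therefore
$$\|\mu_{t+1}-\phi^*\|^2\le\|z-\phi^*\|^2+2\sigma^2\le\|\mu_t-\phi^*\|^2-2\sigma\langle\psi(\pi_t),\phi^*-\mu_t\rangle+3\sigma^2.$$
Sum over $t$ and use $\|\mu_1-\phi^*\|^2\le4$. The average of the inner products is at most $\eta^2/(6\sigma)+3\sigma/2=\eta$. □

Since Lemma 7 is deterministic, we may choose $\phi^*$ after seeing which points were stored.

### *3.4. Rounding and Prices*

We now consider a single client and $k$ *slots*, each of which opens one center. Slot $i$ has a scale $a_i>0$. It normally offers the client a random distance $Y_i\in[a_i,3a_i]$. It may instead open a substitute, called its *leader*, at distance at most $2a_i$. The variables $Y_i$ are independent and finitely supported.

**Definition 8** (Rule)**.** *For a random set $J\subseteq[k]$ independent of $Y$, let*
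$$X=\min\Big\{\min_{i\in J}2a_i,\ \min_{i\notin J}Y_i\Big\},\qquad \mathrm{Cost}(Y)=\mathbb EX,\qquad \mathrm{LP}(Y)=\int_0^\infty\Big(1-\sum_i\Pr[Y_i\le t]\Big)_+dt.$$
*We call $J$ a $\beta$-rule if $\mathrm{Cost}(Y)\le\beta\,\mathrm{LP}(Y)$ for all such $a$ and $Y$.*

**Lemma 9.**

*(a) $J=\emptyset$ is a $(1+2(1-1/k)^k)$-rule.*

*(b) Including each slot independently with probability $1/5$ gives a $1.547$-rule.*

*(c) For $k\le4$, taking $J=\{l\}\cap[k]$ with $l$ uniform in $[4]$ gives a $3/2$-rule.*

*Proof.* Scale so that $\min_ia_i=1$. Then $X\le3$ and $\mathrm{LP}(Y)\ge1$. Write $|\cdot|$ for the sum of the coordinates of a vector. Choose nondecreasing functions $0\le p_i(t)\le\Pr[Y_i\le t]$ with $|p(t)|=\min\{1,\sum_i\Pr[Y_i\le t]\}$, by freezing them when their sum reaches one. Put $p=p(3)$, so that $|p|=1$.

(a) For $1\le t<3$, the AM–GM inequality and convexity give
$$\Pr[X>t]\le(1-|p(t)|/k)^k\le1-|p(t)|+(1-1/k)^k.$$
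Integrating gives $\mathrm{Cost}(Y)\le\mathrm{LP}(Y)+2(1-1/k)^k$, which proves (a).

For (b) and (c), we first derive a sufficient condition. For $I\subseteq[k]$, let $p^I$ be $p$ with the coordinates outside $I$ set to zero. Define
$$U_I(p)=\mathbb E\Big[\mathbf 1[J\cap I=\emptyset]\prod_{i\notin J}(1-p_i)\Big],\qquad U=U_\emptyset,$$
$$\Phi_I=U(p^I)+U(p)+2U_I(p)-\beta(1-|p^I|).$$
Let $I(t)=\{i:a_i\le t\}$. Then $\Pr[X>t]\le U(p(t))$ and $\Pr[X>2t]\le U_{I(t)}(p(2t))$.

Since $\beta\ge1$, the function $q\mapsto U_I(q)-\beta(1-|q|)$ is nondecreasing in each coordinate. We may therefore raise $p(t)$ to $p^{I(t)}$ on $[1,3/2]$, and to $p$ on $[3/2,3]$. Splitting the integral at $1$, $3/2$ and $2$ gives
$$\mathrm{Cost}(Y)-\beta\,\mathrm{LP}(Y)\le1-\beta+\int_1^{3/2}\Phi_{I(t)}\,dt.$$
It thus suffices to prove $\Phi_I\le2(\beta-1)$ for every nonempty $I$. Write $m=|I|$, $x=|p^I|$ and $y=1-x$.

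(b) Let $u=4/5$. By AM–GM and $1-z\le e^{-z}$,
$$\Phi_I\le f_m(x):=(1-ux/m)^m(1+e^{-uy})+2u^m(1-x/m)^me^{-uy}-\beta y.$$
For $m=1$,
$$f_1\le0.2-0.7y+\frac{0.2+2.4y}{1+0.8y}\le1,$$
where the last step is the inequality $0.56y^2-1.06y+0.6\ge0$. For $m\ge2$,
$$f_m'(x)=\beta-u\Big(1-\frac{ux}m\Big)^{m-1}-\frac{u^2x}m\Big(1-\frac{ux}m\Big)^{m-1}e^{-uy}-2u^m\Big(1-u+\frac{ux}m\Big)\Big(1-\frac xm\Big)^{m-1}e^{-uy}.$$
Using $(1-z/m)^{m-1}\le e^{-z/2}$, this derivative is at least $1.547-0.8-0.32e^{-0.4}-0.768e^{-0.5}>0$. Hence
$$\tfrac12\Phi_I\le\tfrac12f_m(1)=(1-u/m)^m+u^m(1-1/m)^m.$$
For $m=2,3,4,5$, the right side is at most $0.52$, $0.5461$, $0.5392$ and $0.5256$, respectively. For $m\ge6$, it is at most $e^{-0.8}+0.8^6/e<0.546$. All of these are below $0.547$.

(c) Pad $p$ with zeros to four coordinates. The three $U$ terms are nonnegative combinations of products of elementary symmetric polynomials in $(1-p_i)_{i\in I}$ and in $(1-p_i)_{i\notin I}$. By Maclaurin's inequality, we may assume that $p$ is constant on $I$ and constant on its complement. With $\beta=3/2$, the values of $\Phi_I$ for $m=1,2,3,4$ are then
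$$\frac{54+135y-153y^2+26y^3}{108},\qquad\frac{16-7y-y^2-2y^3}{16},\qquad\frac{104-78y+6y^2-5y^3}{108},\qquad\frac{27}{32}.$$
Each is at most 1 on $[0,1]$. For the first, use $135y-127y^2<36$. □

In the next lemma, $L$ is the set of slots whose optimal centers are lost. The price $\alpha$ is chosen without knowing the distances to the other centers.

**Lemma 10.** *Fix a $\beta$-rule and a nonempty set $L\subseteq[k]$, and suppose that $Y_h=3a_h$ for all $h\notin L$. There is a price $\alpha\in(0,4\min_ia_i]$ such that, with $G=\sum_{i\in L}\mathbb E(\alpha-Y_i)_+$, the following hold.*

*(i) For every $c\ge0$, we have $\mathrm{Cost}(Y)\le\beta\,(c+(\alpha-c)_+-G)$.*

*(ii) For every $h\notin L$ and $c\in[a_h,3a_h]$, we have $\mathrm{Cost}(Y^{h,c})\le\beta\,(c-G)$, where $Y^{h,c}$ is $Y$ with $Y_h$ replaced by $c$.*

*Proof.* Let $Z(t)=\sum_{i\in L}\Pr[Y_i\le t]$, and let $t_0$ be the least $t$ with $Z(t)\ge1$. We have
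$$\int_0^{t_0}(1-Z)\ge\mathrm{LP}(Y)\ge\mathrm{Cost}(Y)/\beta>0.$$
We can therefore choose $\alpha\in(0,t_0]$ with
$$\mathrm{Cost}(Y)=\beta\int_0^\alpha(1-Z)=\beta(\alpha-G).\tag{2}$$
This gives (i).

Let $z$ be the left limit of $Z$ at $\alpha$. Since $Z$ has finitely many steps, $z<1$. Form $Y'$ from $Y$ by letting $Y'_h$ equal $c$ with probability $1-z$ and $3a_h$ otherwise. Then
$$\mathrm{LP}(Y')\le\int_0^\alpha(z-Z)+(1-z)c=z\alpha-G+(1-z)c.$$
Applying the rule to $Y'$ gives
$$z\,\mathrm{Cost}(Y)+(1-z)\,\mathrm{Cost}(Y^{h,c})\le\beta\,(z\alpha-G+(1-z)c).$$
Substitute (2) and divide by $1-z$ to obtain (ii).

Finally, let $h$ minimize $a_h$. If $h\in L$, then $\alpha\le t_0\le3a_h$. Otherwise (ii) with $c=a_h$ gives $G\le a_h$, and (2) gives $\alpha\le G+3a_h\le4a_h$. □

### *3.5. Combining the Layers*

For the restricted problem, let $\beta_k=1+2(1-1/k)^k$. For the unrestricted problem, let $\beta_1=1$, $\beta_2=\beta_3=\beta_4=3/2$, and $\beta_k=1.547$ for $k\ge5$. Both sequences are nondecreasing.

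**Theorem 11.** *There is a $\beta_k$-selector using $(|W|k\log n/\epsilon)^{O(k)}$ space. This remains true if each client $j$ has a known cap $\kappa_j\in(0,\infty]$ and pays $\min\{\kappa_j,d(j,S)\}$, both in the solution and in the comparator.*

*Proof.* We run the construction below for every number of centers up to $k$. We may therefore assume that $O=\{o_1,\dots,o_k\}$. Let $\beta=\beta_k$, and let $J$ be the corresponding rule from Lemma 9. In the restricted problem, $J=\emptyset$.

*Cells.* For a point $s$ within $\Delta$ of $W$, let $\ell(s)$ be its nearest point of $W$. Let $\rho(s)$ be the least number of the form $(\Delta/n)(1+\epsilon)^i$, with integer $i\ge0$, that is at least $d(s,W)$. The *cell* of $s$ is the pair $(\ell(s),\rho(s))$. There are $O(|W|\log n/\epsilon)$ cells. Define
$$\hat d(j,s)=\min\{\kappa_j,\max\{d(j,s),\rho(s)\}\}.$$
This is at least the capped distance. Since $d(j,s)\ge d(s,W)$, it is also at most $1+\epsilon$ times the capped distance, plus $\Delta/n$. It therefore suffices to compete with $\hat v=\sum_jw_j\min_i\hat d(j,o_i)$.

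*Runs.* We start one run of Algorithm 2 for each choice of cells $(\ell_i,\rho_i)_{i\in[k]}$ and each nonempty $L\subseteq[k]$. For such a choice, put
$$a_{ij}=\min\{\kappa_j,\max\{\rho_i,d(j,\ell_i)-\rho_i\}\}.$$
By the triangle inequality, every $s$ in cell $i$ satisfies
$$a_{ij}\le\hat d(j,s)\le3a_{ij},\qquad\min\{\kappa_j,d(j,\ell_i)\}\le2a_{ij}.\tag{3}$$

The Hilbert space consists of functions of $(j,t)$, where $j\in W$ and $0\le t\le4\min_ia_{ij}$. It carries the probability measure $w_j\,dt/\Gamma$, where $\Gamma=4\sum_jw_j\min_ia_{ij}$. (If all weights vanish, there is nothing to prove.) An action is a tuple $s=(s_i)_{i\in L}$ of eligible points from the respective cells, and
$$\phi(s)(j,t)=\frac1k\sum_{i\in L}\mathbf 1[\hat d(j,s_i)\le t].$$

Given $\pi$, draw the points $s_i$ independently from its marginals. For each client $j$, apply Lemma 10 with scales $a_{ij}$ and with $Y_i=\hat d(j,s_i)$ for $i\in L$. This yields $\alpha_j$ and $G_j$. The test is $\psi(\pi)(j,t)=\mathbf 1[t\le\alpha_j]$, and we take $\eta=\epsilon/k$.

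The quantity $\langle u,\phi(s)\rangle$ is a sum over slots, so a direction amounts to one query per slot. Points that are ineligible or lie outside the slot's cell score $-\infty$, and a run is abandoned if it receives such an answer. All runs share the same windows. Lemmas 6 and 7 give the space bound.

*Analysis.* Assume the conclusion of Lemma 6, and let $L$ be the set of slots $i$ for which $o_i$ is not stored. If $L$ is empty, we are done. Otherwise consider the run with this $L$ and the true cells of $O$. For this run, $\Gamma\le4\hat v$. Every answer for a slot $i\in L$ scores at least as high as $o_i$, so the run is not abandoned. Lemma 7 with $\phi^*=\phi((o_i)_{i\in L})$ gives a distribution $\pi$ for which
$$\sum_jw_j\Big(\sum_{i\in L}(\alpha_j-\hat d(j,o_i))_+-G_j\Big)\le k\Gamma\eta\le4\epsilon\hat v.\tag{4}$$

Form a random solution as follows. If $i\in J$, open $\ell_i$. Otherwise open $s_i$ if $i\in L$, and $o_i$ if $i\notin L$. All of these points are stored and eligible.

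For a client $j$, let $c_j=\min_i\hat d(j,o_i)$. Use Lemma 10(i) if the minimizing slot is in $L$, and Lemma 10(ii) if it is not. In either case, (3) shows that the expected capped distance of $j$ is at most
$$\beta\Big(c_j+\sum_{i\in L}(\alpha_j-\hat d(j,o_i))_+-G_j\Big).$$
By (4), some outcome costs at most $\beta(1+4\epsilon)\hat v$. □

Combining Theorems 5 and 11 and rescaling $\epsilon$ gives the main result.

**Theorem 12.** *For both the restricted and the unrestricted problem, there is a one-pass algorithm for random-order streams of known length with the following guarantee. With probability at least $1-\epsilon$, it outputs at most $k$ eligible stream points of cost at most $(\beta_k+\epsilon)\mathrm{OPT}$. Its space is*
$$(k\log n/\epsilon)^{O(k)}+2^{O(1/\epsilon)}(k\log n)^{O(1)}.$$

### *3.6. Lower Bound*

The lower bound counts bits. It allows the algorithm to know the whole metric space and to use free randomness and unlimited computation. The real numbers used by our selectors can be recomputed from the stored points, the coreset weights and the random choices, so they give no advantage in this model.

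The proof combines the standard coverage metric (see [8]) with a reduction from disjointness, as used for streaming coverage by McGregor and Vu [17].

**Theorem 13.** *Fix $k\ge2$, and fix a ratio smaller than $3/2$ for the unrestricted problem, or smaller than $1+2(1-1/k)^k$ for the restricted problem. Suppose that a $p$-pass algorithm with $s$ bits of memory attains this ratio with probability $2/3$ on every input presented in random order. Then $ps=\Omega(n)$.*

*Proof.* Let $q=2$ in the unrestricted case and $q=k$ in the restricted case. Fix a small $\epsilon$, and set
$$t=10q^2,\qquad u=\lfloor\epsilon n/(4t)\rfloor,\qquad m=n-tu-(k-q).$$
For each *index* $a\in[(t+1)u]$, choose a function $h_a:[m]\to[q]$. We require that for any $b\le q$ distinct indices $a_l$ and any colors $c_l$, the fraction of $j$ with $h_{a_l}(j)\ne c_l$ for all $l$ is at least $(1-1/q)^b-\epsilon$. For large $n$, random functions have this property by Hoeffding's inequality and a union bound.

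The metric has clients $j\in[m]$, facilities $(a,c)$ with $c\in[q]$, and $k-q$ remote points. The distance from $j$ to $(a,c)$ is 1 if $h_a(j)=c$, and 3 otherwise. Two clients, or two facilities, are at distance 2. Each remote point is at distance $10n$ from all other points. In the restricted case only facilities are eligible.

A *planted instance* contains all clients, all remote points and $tu$ facilities. One index appears with all $q$ colors, and no other index is repeated. Its optimum is at most $m+2tu\le(1+\epsilon)m$.

Consider a solution that does not use two facilities with the same index. In the restricted case it costs at least $m(1+2(1-1/k)^k-2\epsilon)$. In the unrestricted case it must open the remote points, which leaves two centers:

- two facilities cost at least $m(3/2-2\epsilon)$;
- a facility and a client cost at least $m(3/2-\epsilon)-2$;
- two clients cost at least $2m-4$.

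For small $\epsilon$, a successful output therefore reveals the repeated index.

In $q$-party disjointness, the players hold sets $A_1,\dots,A_q\subseteq[u]$. These are either pairwise disjoint, or share one common element and are otherwise disjoint. Distinguishing the two cases requires $\Omega(u/q^2)$ bits of communication [18].

The players use public randomness to arrange the clients, the remote points and $tu$ blank positions uniformly. They cut the blank positions into $t$ consecutive segments of size $u$, and give a distinct random segment to each player. They also choose a random permutation $\sigma$ of the indices and, for each index $a$, a random permutation $\pi_a$ of the colors.

Player $i$ pads $A_i$ to size $u$ with indices reserved for that player. The player then places the facilities $(\sigma(a),\pi_a(i))$ in the assigned segment in random order. The other segments are filled publicly in the same way, using further reserved indices.

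If the sets intersect, the result is a uniformly random planted instance in uniformly random order, conditioned on the $q$ special facilities lying in distinct segments. That event has probability at least $1-\binom q2/t\ge0.95$. The algorithm therefore still succeeds with probability at least $0.6$.

The players simulate it with $O(qps)$ bits. They then check, with $O(q+\log n)$ bits, whether the reported index comes from a common element. This protocol never errs on disjoint sets, and two repetitions reduce its error below $1/3$. Since $u=\Omega(n)$, the theorem follows. □

## 4. Space Polynomial in $k$

The exponential dependence on $k$ in Theorem 12 comes from guessing a cell for every center. We now show that the factor 2 can be beaten without this guess. Throughout this section every point is eligible, and $\gamma=1+2/e$.

**Theorem 14.** *For every fixed $\epsilon>0$, there is a one-pass algorithm for the unrestricted problem on random-order streams of known length that uses $(k\log n)^{O_\epsilon(1)}$ space. With probability at least $1-\epsilon$, it outputs at most $k$ stream points of cost at most*
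$$\Big(\frac{3\gamma}{1+\gamma}+\epsilon\Big)\mathrm{OPT},\qquad\text{where }\ \frac{3\gamma}{1+\gamma}=\frac{3(e+2)}{2(e+1)}<1.904.$$

The proof relies on the following rounding theorem. It is the LP-relative form of the result of [9], stated in Section 2 of that preprint.

**Theorem 15** ([9])**.** *For every $\epsilon>0$ there is an integer $c_\epsilon$ with the following property. Let $W$ be weighted clients and $F$ be facilities in a finite metric. Let $y\in[0,1]^F$ have total mass between 1 and an integer $K$. Then some $S\subseteq F$ with $|S|\le K+c_\epsilon$ satisfies*
$$\nu(W,S)\le(\gamma+\epsilon)\sum_jw_j\int_0^\infty\Big(1-\sum_{s:\,d(j,s)\le t}y_s\Big)_+dt.$$

We call the sum on the right the *fractional cost* of $y$. The preprint treats unit weights and rational distances. The form above follows by duplicating clients and taking limits.

By Theorem 5, it suffices to build a selector. We distinguish two cases, according to whether several centers can be deleted cheaply from the comparator. This way of absorbing the surplus $c_\epsilon$ follows [19, 20], and our treatment of the second case draws on [21].

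Below, $O=\{o_1,\dots,o_m\}$ is a comparator of cost $v$, with clusters $C_i$ of weight $W_i$. We discard clients of weight zero from the input. Let $A$ be a best set of at most $m$ points of $W$, and let $V=\nu(W,A)$. The selector tries every $m\le k$, so it knows $A$ and $V$. Since
$$\sum_iW_i\,d(o_i,W)\le v,\tag{5}$$
moving each center to its nearest client shows that $V\le2v$. If $V\le v$, then $A$ is already a good solution. We may thus assume $v<V\le2v$.

### *4.1. Using a Few Extra Centers*

If the stored centers of $O$ account for much of (5), keeping them already beats the factor 2. If they account for little, the stored points support a good fractional solution.

**Lemma 16.** *In $\mathrm{poly}(|W|k/\epsilon)$ space one can store a set that, with probability $1-O(\epsilon)$, contains at most $m+1+c_\epsilon$ points of cost at most $(3\gamma/(1+\gamma)+O(\epsilon))v$.*

*Proof.* Let $B=2(m+1)V$. We use functions of $(j,t)$ with $0\le t\le B/w_j$, under the probability measure $w_j\,dt/(|W|B)$. An action is a single point $s$, and $\phi(s)(j,t)=\mathbf 1[d(j,s)\le t]$. Given $\pi$, put $Z=m\mu(\pi)$ and $\psi(\pi)=\mathbf 1[Z<1]$. Run Algorithm 2 with $\eta=\epsilon/(2m(m+1)|W|)$, answering each query by the best point in the window or in $W$.

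Let $H$ be the set of centers of $O$ that are stored, and let $h=\sum_{o_i\in H}W_i\,d(o_i,W)$. Keep $H$ and move every other center to its nearest client. By (5), this is a stored solution of cost at most $2v-h$.

Next, let $O'$ keep the centers outside $H$ and move those in $H$ to their nearest clients. Then $\nu(W,O')\le v+h$. We claim that the stored points support a fractional solution of mass at most $m+1$ and cost at most $v+h+\epsilon V$. If $V\le v+h$, the set $A$ is such a solution, so assume otherwise.

By Lemma 6, no point of $O'$ beats any answer. Apply Lemma 7 with $\phi^*$ equal to the average of $\phi$ over the $m$ points of $O'$, counted with multiplicity. For the resulting $\pi$,
$$\sum_jw_j\int_0^{B/w_j}(1-Z)_+\,dt\le\sum_jw_j\int_0^{B/w_j}\psi(\pi)\,(1-m\phi^*)\,dt+\epsilon V\le\nu(W,O')+\epsilon V.$$
The right side is at most $2V$. Since $Z$ is nondecreasing in $t$, every client $j$ has
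$$Z(j,B/w_j)\ge1-2V/B=m/(m+1).$$
The openings $y_s=\min\{1,(m+1)\pi(s)\}$ therefore give each client $j$ a full unit of mass within distance $B/w_j$. Their fractional cost is at most $\nu(W,O')+\epsilon V$, which proves the claim.

Theorem 15 now gives at most $m+1+c_\epsilon$ stored points of cost at most $\gamma(v+h)+O(\epsilon)v$. Finally,
$$\min\{\gamma(v+h),\,2v-h\}\le\frac{\gamma(v+h)+\gamma(2v-h)}{1+\gamma}=\frac{3\gamma}{1+\gamma}\,v.\qquad\square$$

### *4.2. Stable Comparators*

Call $O$ *$\delta$-stable* if $m\ge2$ and deleting any one center raises its cost by more than $\delta v$. All but a few clusters of such a comparator can be handled independently.

**Lemma 17.** *Let $q=\lceil3/(\epsilon^2\delta)\rceil$. In $(|W|kq\log n/\epsilon)^{O(q)}$ space one can store a set with the following property. For each fixed $\delta$-stable comparator, with probability $1-O(\epsilon)$ it contains at most $m$ points of cost at most $(1.547+O(\epsilon))v+O(\Delta)$.*

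*Proof.* For $a\in A$, let $b(a)$ be the least $b$ such that
$$b\sum_{j:\,d(j,a)\le b}w_j\ge\epsilon\delta V.$$
The *core* of $a$ is the set of clients within $b(a)$ of $a$. Among the stream points within $\epsilon b(a)$ of $a$, store a point $s(a)$ that serves this core most cheaply.

For each $A_0\subseteq A$ with $|A\setminus A_0|\le q$, also run the selector of Theorem 11 with up to $q$ centers. In that run, clients in the cores of $A_0$ have weight zero and no cap. Every other client has cap $\kappa_j=d(j,A_0)$. There are at most $(k+1)^q$ such runs, which gives the space bound.

Let $g_i=d(o_i,O\setminus\{o_i\})$. Deleting $o_i$ raises the cost by at most $W_ig_i$, so $W_ig_i>\delta v$. Put
$$u_i=\nu(C_i,\{o_i\})+\nu(C_i,A),$$
so that $\sum_iu_i\le3v$. Call $i$ *light* if $u_i\le\epsilon^2\delta v$, and *heavy* otherwise. At most $q$ indices are heavy.

Fix a light $i$, and let $a$ be the point of $A$ nearest to $o_i$. Averaging the triangle inequality over $C_i$ gives
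$$d(o_i,a)\le u_i/W_i\le\epsilon^2\delta v/W_i<\epsilon^2g_i.\tag{6}$$
In particular, $\nu(C_i,\{a\})\le2u_i$. By Markov's inequality, at least half the weight of $C_i$ lies within $2\epsilon\delta V/W_i$ of $a$. Hence $b(a)\le2\epsilon\delta V/W_i<4\epsilon g_i$.

Every client in the core of $a$ is therefore closer than $g_i/2$ to $o_i$, so the core is contained in $C_i$. This in turn gives $b(a)\ge\epsilon\delta V/W_i$, and then (6) gives $d(o_i,a)\le\epsilon b(a)$. It follows that $s(a)$ serves the core at least as cheaply as $o_i$ does.

By (6), different light indices have different nearest points in $A$. Let $A_0$ be the set of these points. It is one of the sets that we tried. Consider a client $j$ outside the cores of $A_0$. For each light $i$ and its point $a$, we have $d(j,a)>b(a)$, and so
$$d(j,o_i)\ge(1-\epsilon)d(j,a),\qquad d(j,s(a))\le(1+\epsilon)d(j,a).$$

By the first inequality, the capped cost of the heavy centers is at most $1/(1-\epsilon)$ times the cost of $O$ on these clients. Theorem 11 supplies a set $S$, no larger than the set of heavy centers, that approximates this capped cost within a factor $1.547+O(\epsilon)$ and an additive $O(\Delta)$. If no index is heavy, take $S=\emptyset$.

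By the second inequality, $S\cup\{s(a):a\in A_0\}$ serves each such client within $1+\epsilon$ times its capped distance to $S$. Adding the costs of the cores proves the lemma. □

*Proof of Theorem 14.* Let $c=c_\epsilon+1$ and $\delta=\epsilon/c$. The selector runs the procedures of Lemmas 16 and 17 for every $m\le k$, together with that of Theorem 11 for one center. All of them share the same windows. For fixed $\epsilon$, the space is polynomial in $|W|$, $k$ and $\log n$.

For the analysis, start from any comparator and repeatedly delete a center whose removal multiplies the cost by at most $1+\delta$. Stop after $c$ deletions, when one center remains, or when no such deletion exists. The resulting comparator does not depend on the stream order. Its cost has grown by a factor of at most $(1+\delta)^c\le1+2\epsilon$.

If $c$ centers were deleted, Lemma 16 gives a solution no larger than the original comparator. If one center remains, Theorem 11 applies. Otherwise the comparator is $\delta$-stable, and Lemma 17 applies. Since $1.547<3\gamma/(1+\gamma)$, we have a $3\gamma/(1+\gamma)$-selector. Theorem 5 and a rescaling of $\epsilon$ complete the proof. □
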